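# Saturation of Iterated Boundary Corrected Smoothing Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the rate $n^{-4m/(4m+1)}$ of the $m$th order Eubank–Speckman boundary corrected smoothing spline can be improved by iterating the smoother. The design is uniform, all tuning is nonrandom and the smoothing parameter is bounded. The regression function has $2m+1$ continuous derivatives and meets an explicit nondegeneracy condition, which holds for $t^{3m}$. Smoothing the residuals once gives the rate $n^{-(4m+1)/(4m+2)}$, and no function of the smoother matrix that reproduces constants gives a better rate. The best constant is found among functions of uniformly bounded variation. Boosting with a fixed smoothing parameter has best rate $n^{-(2m+1)/(2m+2)}$, and so undoes the correction. For smoother regression functions the barrier disappears if a correction with enough terms is made after the iteration.

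*Key Words and Phrases:* Smoothing spline, boundary correction, twicing, boosting, saturation.

## 1. Introduction

The bias of a smoothing spline can be reduced by correcting it at the boundary or by applying it again to its own residuals. The first device is limited by the order of the spline and the second by boundary effects. One might hope that iterating the corrected smoother escapes both limits. In this paper we show that in general it gains half a derivative and no more.

Suppose that
$$y_i=\mu(t_i)+\epsilon_i,\qquad t_i=(2i-1)/2n,\quad i=1,\dots,n,$$
where the errors are uncorrelated with mean zero and variance $\sigma^2>0$. We identify a function with its vector of values at the design points. We put $\langle x,x'\rangle=n^{-1}\sum x_ix_i'$, with norm $\|\cdot\|$, and write $\Pi_X$ for the orthogonal projection onto a subspace $X$. The risk of an estimator $\hat\mu$ is $\mathrm E\|\hat\mu-\mu\|^2$.

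The smoothing spline $S_\lambda y$ minimizes $\|y-f\|^2+\lambda\int (f^{(m)})^2$, where $\lambda>0$. Let $\mathcal P_j$ denote the polynomials of degree less than $j$. The matrix $A=I-S_\lambda$ is symmetric, has eigenvalues in $[0,1)$ and has null space $\mathcal P_m$.

Boundary bias can dominate the risk of this estimator. Rice and Rosenblatt (1983) showed that it generally holds the cubic spline to the rate $n^{-5/6}$. Eubank and Speckman (1991) removed the effect by regressing the residuals on transformed polynomials. The resulting smoother matrix is
$$H_\lambda=S_\lambda+\Pi_{A\mathcal P_d}\,A \tag{1}$$
with $d=3m$, and it attains the rate $n^{-4m/(4m+1)}$ without boundary conditions on $\mu$. Kim (1998) gave an $O(n)$ algorithm for (1) and showed that their risk bound is asymptotically sharp for $m=1$. He also observed that the leading bias term involves $\mu''-\int_0^1\mu''$ rather than $\mu''$. The endpoint values of this function will turn out to govern iteration.

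Smoothing the residuals is Tukey's (1977) twicing. Repeating it is $L_2$ boosting, which after $k$ steps gives
$$\{I-(I-H_\lambda)^k\}\,y. \tag{2}$$
For kernel smoothers, iteration raises the order of the interior bias (Stuetzle and Mittal 1979; Park, Lee and Ha 2009). Bühlmann and Yu (2003) showed that boosting the ordinary spline with a fixed $\lambda$ adapts to higher smoothness, expressed in their proof through coefficients in the eigenvectors of $S_\lambda$. Conditions of this kind carry boundary conditions with them; see Karvonen, Santin and Wenzel (2025). Li, Zhang and Lin (2024) proved a saturation lower bound for a single kernel ridge fit, a limit that other spectral filters avoid. We know of no earlier risk analysis of (2) for the nonsymmetric matrix (1).

We allow any fixed $d\ge 3m$ and study all estimators $\varphi(H_\lambda)y$ with $\varphi(1)=1$, the condition for reproducing constants. Their risk is denoted by $R_n(\lambda,\varphi)$, and that of (2) by $R_n(\lambda,k)$. The choices of $\lambda$, $k$ and $\varphi$ may depend on $n$, $\mu$ and $\sigma$, but not on the data, and $\lambda$ stays bounded.

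For the cubic spline with $d=6$ and $\mu(t)=t^6$ our results read as follows. Twicing improves the Eubank–Speckman bound $n^{-8/9}$ to $n^{-9/10}$, and no $\varphi$ has a better rate. Boosting with a fixed $\lambda$ falls back to $n^{-5/6}$. Twicing first and then correcting, with $d=10$, gives $O(n^{-16/17})$.

Section 2 gives an exact representation of $H_\lambda$. Section 3 contains the risk asymptotics and the lower bound, and the lemmas on which they rest are proved in Section 4.

## 2. Computation of the estimator

Let $n>d$ and $r=d-2m$. We regard a vector in $\mathbb R^n$ as a sequence on $\mathbb Z$ that vanishes outside $\{1,\dots,n\}$, and use $\langle\cdot,\cdot\rangle$ for sequences as well. Let $z$ be the shift $(zx)_i=x_{i-1}$. A real Laurent series $p(z)$ then acts by convolution and has adjoint $p(1/z)$.

With $M$ the centered cardinal B-spline of order $2m$, define
$$\rho=\sum_j M(j)z^j,\qquad D=n^{2m}(2-z-z^{-1})^m,\qquad L_\lambda=\rho+\lambda D .$$
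We have $\rho(1)=1$ and $0<\rho\le1$ on the unit circle (Schoenberg 1973).

Let $\mathcal C$ be the space of sequences supported on $\{m+1,\dots,n-m\}$ and orthogonal to $\mathcal P_r$. It has dimension $n-d$ and is spanned by shifts of the coefficient sequence of $(1-z)^r$.

For $\mathbf c\in\mathcal C$, the spline $f_{\mathbf c}(t)=\sum_j c_jM(n(t-t_j))$ is supported in $[t_1,t_n]$ and has values $\rho\mathbf c$. Integration by parts gives $\int f_{\mathbf c}^{(m)}f^{(m)}=\langle D\mathbf c,f\rangle$ for every $f$ with a square integrable $m$th derivative. Thus $f_{\mathbf c}$ solves the normal equations for the data $L_\lambda \mathbf c$, and
$$S_\lambda L_\lambda \mathbf c=\rho \mathbf c,\qquad AL_\lambda \mathbf c=\lambda D\mathbf c. \tag{3}$$

**Proposition 1.** *The space $V=L_\lambda\mathcal C$ is orthogonal to $\mathcal P_r$ and is the orthogonal complement of $\mathcal P_m+A\mathcal P_d$. Moreover $I-H_\lambda=\Pi_VA$, and $\mathbb R^n$ is the direct sum of $\mathcal P_d$ and $V$.*

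**Proof.** On polynomial sequences, $L_\lambda$ maps $\mathcal P_r$ into itself and $D$ maps $\mathcal P_d$ into $\mathcal P_r$. Hence $V$ is orthogonal to $\mathcal P_r\supseteq\mathcal P_m$ and, by (3), to $A\mathcal P_d$. The dimensions of $V$ and $\mathcal P_m+A\mathcal P_d$ are $n-d$ and $d$, which proves the first assertion. The formula for $I-H_\lambda$ follows because the range of $A$ is orthogonal to $\mathcal P_m$. Finally, if $v\in V\cap\mathcal P_d$ then $\langle Av,v\rangle=0$, so $v\in\mathcal P_m\cap V=\{0\}$. ∎

Since $V$ has a banded basis, each step of (2) takes $O(n)$ operations.

The proposition also diagonalizes $H_\lambda$. Let $e_1,\dots,e_{n-d}$ be orthonormal eigenvectors of the symmetric operator $\Pi_VA$ on $V$, with eigenvalues $\beta_j\in(0,1)$. Then $H_\lambda$ is the identity on $\mathcal P_d$ and $H_\lambda e_j=(1-\beta_j)e_j$. So $\varphi(H_\lambda)$ is defined for every real function $\varphi$ on $[0,1]$.

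Write $\mu=q+\sum\theta_je_j$ with $q\in\mathcal P_d$, and put $\psi_j=1-\varphi(1-\beta_j)$. If $\varphi(1)=1$, then
$$R_n(\lambda,\varphi)=\sum_j\psi_j^2\theta_j^2+\frac{\sigma^2}{n}\Big\{\sum_j(1-\psi_j)^2+\Delta\Big\},\qquad 0\le\Delta\le d\Big(1+\max_j\frac{|\psi_j|}{\beta_j}\Big)^2. \tag{4}$$
Here $\Delta$ is the contribution of an orthonormal basis of $V^\perp$ to the squared Frobenius norm of $\varphi(H_\lambda)$. Its bound follows from $x-\varphi(H_\lambda)x=\sum_j(\psi_j/\beta_j)\langle Ax,e_j\rangle e_j$.

We shall express $\beta_j$ and $\theta_j$ through frequencies $\xi_j>0$ and weights $\nu_j$, defined by
$$\beta_j=\frac{\lambda\xi_j^{2m}}{1+\lambda\xi_j^{2m}},\qquad \nu_j=\frac{\xi_j^{4m}\theta_j^2}{1+\lambda\xi_j^{2m}} . \tag{5}$$

## 3. Asymptotics for the iterated estimator

We first define the constant that controls the bias. Put
$$\omega_l=\exp\{\mathrm i\pi(2l-m-1)/(2m)\},\qquad \mathcal L_\lambda=\prod_{l=1}^m\Big(1+\frac{\lambda^{1/(2m)}}{\omega_l}\frac{d}{dt}\Big),\qquad\lambda\ge0 .$$
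This operator has real coefficients. For $\mu\in C^{2m+1}[0,1]$, let $g_\lambda$ be the function of least $L_2[0,1]$ norm for which $\mathcal L_\lambda g_\lambda-\mu^{(2m)}\in\mathcal P_r$, and set
$$\kappa_\lambda=g_\lambda(0)^2+g_\lambda(1)^2 .$$
Thus $g_\lambda$ is orthogonal to $\mathcal X_\lambda=\{f:\mathcal L_\lambda f\in\mathcal P_r\}$, a finite dimensional space that is closed under differentiation. In particular, $g_0$ is the residual of $\mu^{(2m)}$ from its least squares fit by $\mathcal P_r$. For $m=1$ and $d=3$ it is Kim's function $\mu''-\int_0^1\mu''$.

We call $\mu$ *nondegenerate* if $\kappa_\lambda>0$ for every $\lambda\ge0$. The function $\mu(t)=t^d$ is nondegenerate for all $m$ and $d\ge 3m$. Indeed, $\mathcal L_\lambda g_\lambda$ is then a polynomial of degree exactly $r$, so $g_\lambda\ne0$ and $g_\lambda''\in\mathcal X_\lambda$. If $g_\lambda$ vanished at both ends, we would have $\int (g_\lambda')^2=-\int g_\lambda g_\lambda''=0$ and hence $g_\lambda=0$.

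**Theorem 1.** *Let $\mu\in C^{2m+1}[0,1]$, $\lambda\to\lambda_0\in[0,\infty)$ and $k=k_n\ge2$. Suppose that $\ell=(\lambda/k)^{1/(2m)}$ satisfies $\ell\to0$ and $n\ell\to\infty$. Then*
$$R_n(\lambda,k)=k\ell^{4m+1}\{b_k\kappa_{\lambda_0}+o(1)\}+\frac{\sigma^2}{n\ell}\{v_k+o(1)\},$$
*where*
$$b_k=\frac1\pi\int_0^\infty x^{1/(2m)}\Big(1+\frac xk\Big)^{1-2k}dx,\qquad v_k=\frac1\pi\int_0^\infty\Big\{1-\Big(1+\frac{u^{-2m}}k\Big)^{-k}\Big\}^2du .$$
*Both sequences are bounded away from zero and infinity.*

**Proof.** By passing to subsequences we may assume that $k$ is constant or tends to infinity. Put $u_j=\ell\xi_j$ and $x_j=u_j^{-2m}$, so that $\beta_j=(1+x_j/k)^{-1}$. For the estimator (2) we have $\psi_j=\beta_j^k$, and (5) gives
$$\sum_j\psi_j^2\theta_j^2=k\ell^{4m+1}\cdot\ell^{-1}\sum_j\nu_j\,x_j(1+x_j/k)^{1-2k}.$$

The functions $x(1+x)(1+x/k)^{1-2k}$ are bounded by $x(1+x)(1+x/2)^{-3}$. They are therefore continuous on $[0,\infty]$, and they converge uniformly to $x(1+x)e^{-2x}$ as $k\to\infty$. Lemma 4 and the substitution $x=u^{-2m}$ now give the bias term.

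For the variance, $\Delta\le4d$. Also $\{1-(1+x/k)^{-k}\}^2$ is at most $\min(1,x^2)$ and converges uniformly to $(1-e^{-x})^2$, so Lemma 1 applies. The same bounds show that $b_k$ and $v_k$ have finite positive limits. ∎

Here $\ell$ is the effective bandwidth. At a given $\ell$ the variance hardly depends on $k$, while the squared bias grows in proportion to $k$. When $\kappa_0>0$, taking $k=2$ and $\ell=n^{-1/(4m+2)}$ gives a risk of exact order $n^{-(4m+1)/(4m+2)}$. This is the rate associated with $2m+\frac12$ derivatives. Our main result is that it cannot be improved.

**Theorem 2.** *Let $\mu\in C^{2m+1}[0,1]$. Assume either that $\lambda_n\to0$ and $\kappa_0>0$, or that $\lambda_n$ is bounded and $\mu$ is nondegenerate. Let $\varphi_n$ be real functions on $[0,1]$ with $\varphi_n(1)=1$, and put*
$$T_n=n^{(4m+1)/(4m+2)}R_n(\lambda_n,\varphi_n).$$

*(a) With no further condition on $\varphi_n$, we have $\liminf T_n>0$.*

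*(b) If the total variations of the $\varphi_n$ are bounded, then*
$$\liminf T_n\ \ge\ C^*=\frac{\sigma^2\,(2m\kappa_0/\sigma^2)^{1/(4m+2)}}{(4m+2)\sin\{\pi/(4m+2)\}} .$$

*(c) There are $\lambda_n\to0$ and monotone $\varphi_n:[0,1]\to[0,1]$ with $\varphi_n(1)=1$ for which $T_n\to C^*$.*

**Proof.** Take $\ell=n^{-1/(4m+2)}$ and $u_j=\ell\xi_j$, so that $T_n=n\ell R_n$. For (a) and (b), pass to a subsequence along which the lower limit is attained and $\lambda_n\to\lambda_0$. Then $\kappa_{\lambda_0}>0$.

(a) Consider the indices with $1\le u_j\le2$. There are $O(1/\ell)$ of them by Lemma 1. Their weights $\nu_j$ sum to at least $c\ell$ by Lemma 4, and each weight is $O(\ell^2)$ by Lemma 5. Hence at least $c'/\ell$ of them have $\nu_j\ge c'\ell^2$.

For these indices (5) gives $\theta_j^2\ge c''\ell^{4m+2}=c''/n$. Whatever $\psi_j$ may be, each of them contributes at least $c''\sigma^2/\{n(c''+\sigma^2)\}$ to (4). This proves (a).

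(b) Put $\eta_n=\lambda_n/\ell^{2m}$ and $\psi_n(u)=1-\varphi_n\{1/(1+\eta_nu^{2m})\}$. By (4) and (5),
$$T_n=\ell^{-1}\sum_j\nu_j\,\psi_n(u_j)^2\,\frac{1+\eta_nu_j^{2m}}{u_j^{4m}}+\sigma^2\ell\sum_j\{1-\psi_n(u_j)\}^2+\sigma^2\ell\Delta. \tag{6}$$
Fix $\eta\ge0$ with $\eta\le\eta_n$ eventually, and fix a compact interval $J\subset(0,\infty)$. For a lower bound, drop $\Delta$, replace $\eta_n$ by $\eta$ in the fraction, and keep only the $u_j\in J$.

The two sums integrate $\psi_n^2$ and $(1-\psi_n)^2$ against discrete measures. By Lemmas 4 and 1, these measures converge to those with densities $Q_\eta(u)/\pi$ and $\sigma^2/\pi$, where
$$Q_\eta(u)=2m\kappa_{\lambda_0}(1+\eta u^{2m})u^{-4m-2}.$$
The limits have no atoms, so the convergence is uniform over subintervals of $J$. Each integrand is a difference of uniformly bounded monotone functions, whose level sets are intervals. We may therefore replace the measures by their limits with an error $o(1)$. Minimizing pointwise over $\psi_n(u)$ and then enlarging $J$ gives
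$$\liminf T_n\ge\frac1\pi\int_0^\infty\frac{\sigma^2Q_\eta(u)}{\sigma^2+Q_\eta(u)}\,du .$$
If $\lambda_0=0$, take $\eta=0$, and the right side equals $C^*$. If $\lambda_0>0$, then $\eta$ can be taken arbitrarily large, and the right side tends to infinity.

(c) Fix $\eta>0$ and take $\lambda_n=\eta\ell^{2m}$, so that $\lambda_0=0$. Choose $\varphi_n$ so that
$$\psi_n(u)=u^{4m+2}/(u^{4m+2}+2m\kappa_0/\sigma^2).$$
Then $\psi_j/\beta_j$ is bounded, and so is $\Delta$. Lemmas 4 and 1 apply to the full sums in (6) and give $\lim T_n=C^*+O(\eta)$. Letting $\eta$ tend to zero slowly enough completes the proof. ∎

Boosting is usually run with a fixed base smoother, with only $k$ being tuned. In that case the benefit of the correction is lost.

**Corollary.** *If $\lambda>0$ is fixed, $\mu\in C^{2m+1}[0,1]$ and $\kappa_\lambda>0$, then*
$$\inf_{k\ge1}R_n(\lambda,k)\asymp n^{-(2m+1)/(2m+2)} .$$

**Proof.** We have $k\ell^{4m+1}=\lambda\ell^{2m+1}$. Choose $k^*$ with $\ell\asymp n^{-1/(2m+2)}$. By the proof of Theorem 1, both $\sum\beta_j^{2k}\theta_j^2$ and $n^{-1}\sum(1-\beta_j^k)^2$ have the stated order at $k=k^*$. The first decreases in $k$ and the second increases, so (4) gives the result. ∎

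The correction can even slow the iterated estimator down. Take $m=1$, $d=3$ and $\mu(t)=\cos\pi t$, so that $\kappa_0=2\pi^4$. For $\lambda=h^2>0$ we have $g_\lambda+hg_\lambda'=\mu''-p$ for a constant $p$, and $\int g_\lambda=0$. If $\kappa_\lambda=0$, integrating this equation against $1$ and $e^{t/h}$ would give $p=0$ and $\int_0^1e^{t/h}\cos\pi t\,dt=0$, which is false. So $\mu$ is nondegenerate, and no estimator in Theorem 2 has a rate better than $n^{-5/6}$.

On the other hand, this $\mu$ is an eigenvector of $A$ with eigenvalue at most $\pi^2\lambda$. Twicing the *uncorrected* spline therefore has risk $O(\lambda^4+n^{-1}\lambda^{-1/2})$, which is $O(n^{-8/9})$ for $\lambda=n^{-2/9}$.

The remedy is to apply the Eubank–Speckman construction to the boosted spline $I-A^k$.

**Theorem 3.** *Fix $k\ge1$ and $d\ge(2k+1)m$, and let $\bar H=I-(I-\Pi_{A^k\mathcal P_d})A^k$. If $\mu\in C^{2mk}[0,1]$ and $\lambda=n^{-2m/(4mk+1)}$, then the risk of $\bar Hy$ is $O(n^{-4mk/(4mk+1)})$.*

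**Proof.** Put $P=\Pi_{A^k\mathcal P_d}$. Since $\bar H=P+(I-P)(I-A^k)$, its squared Frobenius norm is at most $d+k^2\operatorname{tr}S_\lambda$. By Lemma 1, $\operatorname{tr}S_\lambda\le d+\sum(1-\beta_j)=O(\lambda^{-1/(2m)})$.

If the bias is not zero, let $v$ be the unit vector in the direction of $(I-P)A^k\mu$. Then $v\perp\mathcal P_m$ and $A^kv\perp\mathcal P_d$, so $A^{k-1}v\in V$ by Proposition 1. Hence $A^{k-1}v\perp\mathcal P_{d-2m}$ and, by (3), $A^kv=\lambda DL_\lambda^{-1}A^{k-1}v$. Repeat this argument with $d-2m,\dots,d-2m(k-1)$, all of which are at least $3m$. We obtain $A^kv=\lambda^kD^kL_\lambda^{-k}v$.

Extend $\mu$ to a compactly supported function in $C^{2mk}(\mathbb R)$. Since $L_\lambda\ge\min\rho>0$ on the unit circle, the norm of the bias is
$$\langle\mu,A^kv\rangle=\lambda^k\langle D^k\mu,L_\lambda^{-k}v\rangle=O(\lambda^k).$$
The risk is therefore $O(\lambda^{2k}+n^{-1}\lambda^{-1/(2m)})$. ∎

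Theorem 2 holds for this same $d$. The barrier is thus caused by the order of the two operations, and no fixed number of extra polynomials removes it.

## 4. Lemmas

Throughout this section $\ell\to0$, $n\ell\to\infty$ and $u_j=\ell\xi_j$. The letters $c$ and $C$ denote positive constants that do not depend on $n$. For $x\in\mathbb R^n$ we write
$$|x|_1=n^{-1}\sum_i|x_i|,\qquad |x|_{BV}=\max_i|x_i|+\sum_{i<n}|x_{i+1}-x_i| .$$

**Lemma 1.** *Let $N(\xi)$ be the number of $\xi_j\le\xi$. For any values of $\lambda$, we have $N(\xi)\le1+\xi/2$, and $\ell N(u/\ell)\to u/\pi$ for each $u>0$. Consequently*
$$\ell\sum_jf_n(u_j)\to\pi^{-1}\int_0^\infty f(u)\,du$$
*whenever continuous functions $f_n$ converge uniformly to $f$ and $|f_n(u)|\le C\min(1,u^{-2})$.*

**Proof.** By (3) and (5), the $\xi_j^{2m}$ are the min-max values of $\langle L_\lambda \mathbf c,D\mathbf c\rangle/\langle L_\lambda \mathbf c,\rho \mathbf c\rangle$ on $\mathcal C$. This ratio is unchanged if the convolutions are taken cyclically modulo $n$. On all of $\mathbb R^n$ the cyclic ratio has min-max values
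$$\{2n\sin(\pi l/n)\}^{2m}/\rho(e^{2\pi \mathrm il/n}),\qquad -n/2<l\le n/2.$$
These are at least $(4l)^{2m}$, and they equal $(2\pi l)^{2m}(1+o(1))$ when $l=o(n)$. By interlacing, $N$ is at most the cyclic counting function and differs from it by at most $d$. This proves the first two assertions. The last follows from them, since the bound on $N$ controls the tail of the sum. ∎

The remaining arguments use a Wiener–Hopf factorization. Its role here was suggested by formulas for truncated convolution operators that go back to Kac (1954), but we prove what we need.

For $s>0$ put $\bar s=s+1/n$. The Laurent polynomial $L_{s^{2m}}$ depends only on $ns$, is positive on the unit circle, and has $m$ nonzero roots $\zeta_l$ inside it. Hence
$$L_{s^{2m}}=\Lambda_s(z)\Lambda_s(1/z),\qquad \Lambda_s(z)=\prod_{l=1}^m\frac{1-\zeta_lz}{1-\zeta_l}.$$
As $ns\to\infty$, $L_{s^{2m}}(e^{-w/(ns)})\to1+(-1)^mw^{2m}$ locally uniformly in $w$. Hurwitz's theorem then gives
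$$\zeta_l=\exp\{-(\omega_l+o(1))/(ns)\}. \tag{7}$$
When $ns$ is bounded, the roots stay away from the unit circle. So in all cases
$$c/(n\bar s)\le1-|\zeta_l|\le|1-\zeta_l|\le C/(n\bar s). \tag{8}$$

We call a real polynomial $\Gamma$ a *factor of scale $s$* if it is a product of at most $m$ terms $(1-\zeta_lz)/(1-\zeta_l)$ with nonzero $\zeta_l$ satisfying (8). Let $\mathcal E(\Gamma)$ be the space of $x\in\mathbb R^n$ with $(\Gamma x)_i=0$ for $\deg\Gamma<i\le n$. Let $\mathcal E'(\Gamma)$ be its mirror image under $i\mapsto n+1-i$. Finally, put $\gamma=\sum_l\omega_l=1/\sin\{\pi/(2m)\}$.

**Lemma 2.** *Let $\Gamma$ be a factor of scale $s$, and write $1/\Gamma=\sum_{j\ge0}p_jz^j$.*

*(a) We have $\sum p_j=1$ and $\sum|p_j|e^{cj/(n\bar s)}\le C$.*

*(b) If $\bar s$ is small enough, every unit vector $x\in\mathcal E(\Gamma)$ satisfies*
$$|x_i|\le C\bar s^{-1/2}e^{-ct_i/\bar s},\qquad|x|_1\le C\bar s^{1/2},\qquad|x|_{BV}\le C\bar s^{-1/2}.$$

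*(c) For $\Gamma=\Lambda_\ell$, we have $n^{-1}\sum jp_j\sim\gamma\ell$ and $\|\Pi_{\mathcal E(\Gamma)}1\|^2\sim2\gamma\ell$.*

**Proof.** The weighted norm in (a) is submultiplicative, and (8) bounds it for each geometric series $(1-\zeta)/(1-\zeta z)$. This proves (a).

For (b), continue $x$ to $i>n$ by its recurrence. Then $\sum_{i\ge1}x_iz^{i-1}$ is $1/\Gamma$ times a polynomial of degree less than $\deg\Gamma$. In the usual norm on square summable coefficients, this space has the Takenaka–Malmquist orthonormal basis (see Walsh 1935)
$$\tau_l(z)=\frac{(1-|\zeta_l|^2)^{1/2}}{1-\zeta_lz}\prod_{j<l}\frac{z-\bar\zeta_j}{1-\zeta_jz}.$$
By (8), the two series
$$\frac{z-\bar\zeta}{1-\zeta z}=-\bar\zeta+\frac{(1-|\zeta|^2)z}{1-\zeta z},\qquad \frac{1-z}{1-\zeta z}=1-\frac{(1-\zeta)z}{1-\zeta z}$$
have bounded weighted norms. So the $j$th coefficient of $\tau_l$ is at most $C(n\bar s)^{-1/2}e^{-cj/(n\bar s)}$ in modulus, and the coefficients of $(1-z)\tau_l$ have absolute sum at most $C(n\bar s)^{-1/2}$. Truncation to $n$ terms changes the Gram matrix by $O(e^{-c/\bar s})$. Multiplying by $\sqrt n$ to pass to our norm gives (b).

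For (c), use (7) and $|\omega_l|=1$ in the identities
$$\sum_j jp_j=\sum_l\frac{\zeta_l}{1-\zeta_l},\qquad\sum_l|\tau_l(1)|^2=\sum_l\frac{1-|\zeta_l|^2}{|1-\zeta_l|^2}.$$
By the decay just proved, the second sum is $n\|\Pi_{\mathcal E(\Gamma)}1\|^2(1+o(1))$. ∎

From now on $\lambda\to\lambda_0\in[0,\infty)$, $h=\lambda^{1/(2m)}$, and $\mu\in C^{2m+1}[0,1]$ is extended to a compactly supported function in $C^{2m+1}(\mathbb R)$. Define sequences on $\mathbb Z$ by
$$w=\Lambda_h(z)^{-1}D\mu,\qquad w_\Gamma=\Gamma(1/z)^{-1}w ,$$
and use the same letters for their restrictions to $\{1,\dots,n\}$. Put
$$X=\mathcal P_r+\mathcal E(\Lambda_h),\qquad \mathbf g=(I-\Pi_X)w,\qquad g=(-1)^mg_{\lambda_0}.$$

**Lemma 3.** *(a) We have $|\mathbf g|_{BV}=O(1)$. Every unit vector of $X$ is a sum $x'+x''$ with $|x'|_{BV}=O(1)$ and $|x''|_1=o(1)$, uniformly.*

*(b) Uniformly over factors $\Gamma$ of scale $s\le C\ell$ and unit vectors $x\in\mathcal E'(\Gamma)$,*
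$$\|w_\Gamma-w\|=O(\bar s),\qquad\|\Pi_Xx\|+|\langle\mathbf g,x\rangle|=O(\bar s^{1/2}).$$

*(c) For $\Gamma=\Lambda_\ell$,*
$$2\langle\mathbf g,w_\Gamma-w\rangle=\gamma\ell\{g(1)^2-g(0)^2\}+o(\ell),\qquad\|\Pi_{\mathcal E'(\Gamma)}\mathbf g\|^2=2\gamma\ell\, g(1)^2+o(\ell).$$

**Proof.** We have $(D\mu)_i=(-1)^m\int\mu^{(2m)}(t_i+x/n)M(x)\,dx$. Hence $w_i=W_n(t_i)$, where $W_n$ is the convolution of $(-1)^m\mu^{(2m)}$ with a signed measure. By Lemma 2(a), these measures have bounded variation and uniformly small tails. So $W_n$ and $W_n'$ are uniformly bounded and uniformly equicontinuous on $\mathbb R$.

If $\lambda_0=0$, the measures converge weakly to the unit mass at zero. If $\lambda_0=h_0^{2m}>0$, then by (7) they converge to the convolution of the densities $(\omega_l/h_0)e^{-\omega_lt/h_0}$, $t>0$. In both cases $W_n\to W$ in $C^1[0,1]$, where $\mathcal L_{\lambda_0}W=(-1)^m\mu^{(2m)}$. It follows that $g$ is the $L_2$ residual of $W$ from $\mathcal X_{\lambda_0}$.

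We prove (a) together with the following facts:
$$\|\mathbf g-g\|\to0,\qquad\max_{t_i\ge1/2}|\mathbf g_i-g(t_i)|\to0,\qquad\max_{t_i\ge1/2}|x_i|\le C\|x\|\ \text{ for }x\in X. \tag{9}$$
If $\lambda_0>0$, (7) shows that $X$ is spanned by samples of functions converging in $C^1$ to a basis of $\mathcal X_{\lambda_0}$. Then (a) and (9) follow from convergence of Riemann sums.

If $\lambda_0=0$, Lemma 2(b) shows that $\mathcal E(\Lambda_h)$ is asymptotically orthogonal to $\mathcal P_r$, and that its unit vectors tend to zero uniformly on $t_i\ge1/2$. This gives both assertions about vectors of $X$. Write $\Pi_Xw=p+x$ with $p\in\mathcal P_r$ and $x\in\mathcal E(\Lambda_h)$. The polynomial $p$ is bounded, so $x=\Pi_{\mathcal E(\Lambda_h)}(w-p)$ has norm $O(\bar h^{1/2})$ and $|x|_{BV}=O(1)$. Also $p=\Pi_{\mathcal P_r}(w-x)$ converges to the projection of $W$ on $\mathcal P_r$. The assertions about $\mathbf g$ follow.

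The first bound in (b) comes from Lemma 2(a) and
$$(w_\Gamma-w)_i=\sum_jp_j\{W_n(t_i+j/n)-W_n(t_i)\}.$$
For the second, split each inner product at $t=1/2$ and use (9) and the mirror image of Lemma 2(b).

When $\Gamma=\Lambda_\ell$, Taylor's formula and Lemma 2(a), (c) give $(w_\Gamma-w)_i=\gamma\ell W'(t_i)+o(\ell)$ uniformly. Since $W'-g'\in\mathcal X_{\lambda_0}$, we have
$$2\int_0^1 gW'=2\int_0^1 gg'=g(1)^2-g(0)^2,$$
which proves the first formula in (c). By (9) and Lemma 2(b), the projection of $\mathbf g-g(1)$ on $\mathcal E'(\Gamma)$ has norm $o(\ell^{1/2})$. Lemma 2(c) now gives the second formula. ∎

**Lemma 4.** *Let $a(u)=u^{2m}/(1+u^{2m})$. If $f/a$ extends continuously to $[0,\infty]$, then*
$$\ell^{-1}\sum_j\nu_jf(u_j)\to\frac{2m\kappa_{\lambda_0}}{\pi}\int_0^\infty f(u)\,u^{-2}\,du .$$
*The same holds with $f_n$ on the left if $f_n/a\to f/a$ uniformly.*

**Proof.** Put $F(s)=\sum_j\nu_j/\{1+(s\xi_j)^{2m}\}$. Expanding in the basis $e_j$ and then using (3), we find for $s>0$ that
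$$\begin{aligned}F(s)&=\max_{v\in V}\big\{2\lambda^{-1}\langle\mu,Av\rangle-\langle v,S_\lambda v\rangle-s^{2m}\lambda^{-1}\langle v,Av\rangle\big\}\\&=\max_{\mathbf c\in\mathcal C}\big\{2\langle D\mu,\mathbf c\rangle-\langle L_\lambda \mathbf c,L_{s^{2m}}\mathbf c\rangle\big\}.\end{aligned}$$
Take $\Gamma=\Lambda_s$ and $G=\Lambda_h(1/z)\Gamma(z)$. Then $G\mathcal C\subset\mathbb R^n$, and the last expression in braces equals $2\langle w_\Gamma,G\mathbf c\rangle-\|G\mathbf c\|^2$.

The orthogonal complement of $G\mathcal C$ consists of the solutions of a linear recurrence of order $d$. Its characteristic roots are $1$ with multiplicity $r$, the $\zeta_l$ of $\Lambda_h$, and the reciprocals of the $\zeta_l$ of $\Gamma$. These three groups are disjoint, so the complement is $X+\mathcal E'(\Gamma)$.

Thus $F(s)$ is the squared distance from $w_\Gamma$ to $X+\mathcal E'(\Gamma)$. With $\mathbf g_\Gamma=(I-\Pi_X)w_\Gamma$, this means that
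$$F(s)=\|\mathbf g_\Gamma\|^2-\max_{0\neq x\in\mathcal E'(\Gamma)}\frac{\langle\mathbf g_\Gamma,x\rangle^2}{\|x-\Pi_Xx\|^2}.$$
By Lemma 3(b), uniformly for $0<s\le\ell$,
$$F(s)=\|\mathbf g\|^2+2\langle\mathbf g,w_\Gamma-w\rangle-\|\Pi_{\mathcal E'(\Gamma)}\mathbf g\|^2+O(\bar s^{3/2}),$$
and the two middle terms are $O(\bar s)$. Letting $s\downarrow0$ with $n$ fixed gives $F(0)=\|\mathbf g\|^2+O(1/n)$. Taking $s=\ell$ and using Lemma 3(c), we obtain
$$F(0)-F(\ell)=\gamma\kappa_{\lambda_0}\ell+o(\ell).$$

Apply this with $\ell$ replaced by $x\ell$ for a fixed $x>0$. It becomes
$$\ell^{-1}\sum_j\nu_j\,a(xu_j)\to\gamma\kappa_{\lambda_0}x=\frac{2m\kappa_{\lambda_0}}\pi\int_0^\infty a(xu)\,u^{-2}du .$$
The case $x=1$ shows that the measures with masses $\ell^{-1}\nu_ja(u_j)$ at the points $u_j$ are bounded. It remains to note that the functions
$$a(xu)/a(u)=x^{2m}/\{1+(x^{2m}-1)a(u)\},\qquad x>0,$$
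span a dense subspace of $C[0,\infty]$. Indeed, differentiating $1/\{1+(x^{2m}-1)a\}$ with respect to $x^{2m}$ at $1$ shows that their closed span contains every power of $a$. ∎

Lemma 4 would still allow the weights to be concentrated on a few eigenvectors, which an irregular $\varphi$ could select. The last lemma excludes this.

**Lemma 5.** *We have $\nu_j=O(\ell^2)$ uniformly over the indices with $1\le u_j\le2$.*

**Proof.** Put $s=1/\xi_j\in[\ell/2,\ell]$ and $K=\rho-s^{2m}D$. Choose $\mathbf c\in\mathcal C$ so that $L_\lambda \mathbf c$ is a multiple of $e_j$ and $\langle L_\lambda \mathbf c,\rho \mathbf c\rangle=1$. By (3) and (5),
$$\nu_j=\langle D\mu,\mathbf c\rangle^2,\qquad L_\lambda K\mathbf c\perp\mathcal C,\qquad\langle L_\lambda \mathbf c,s^{2m}D\mathbf c\rangle=1. \tag{10}$$

We have $K(e^{-w/(ns)})\to1-(-1)^mw^{2m}$. The limit has simple roots at $\pm\mathrm i$ and $m-1$ roots in each open half-plane. The roots of $K$ are symmetric in the unit circle, so for large $n$
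$$K=K_1(z)\Gamma(z)\Gamma(1/z),\qquad K_1=\frac{z+z^{-1}-2\cos\vartheta}{2-2\cos\vartheta},\qquad\vartheta\sim\frac1{ns},$$
where $\vartheta$ is real and $\Gamma$ is a factor of scale $s$ and degree $m-1$.

Put $G=\Lambda_h(1/z)\Gamma(z)$, $v=G\mathbf c$ and $Y=X+\mathcal E'(\Gamma)$. Then $v$ is supported on $\{1,\dots,n-1\}$ and is orthogonal to $Y$. By (8), $|\Gamma|^2\le C(\rho+s^{2m}D)$ on the unit circle, so (10) gives $\|v\|=O(1)$.

By (10), $v$ is also orthogonal to $K_1G\mathcal C$. Hence on $\{0,\dots,n\}$ it satisfies the recurrence whose characteristic roots are those belonging to $Y$ together with $e^{\pm \mathrm i\vartheta}$. It is therefore the sum of an element of $Y$ and a sinusoid $\chi_i=\alpha\cos(i\vartheta+\vartheta_0)$ with $\alpha\ge0$. Since $v\perp Y$,
$$v=(I-\Pi_Y)\chi .$$

Summation by parts and the trivial estimate give, for every $x\in\mathbb R^n$,
$$|\langle x,\chi\rangle|\le C\alpha\min\{s|x|_{BV},\,|x|_1\}. \tag{11}$$
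By Lemma 3(b), $X$ and $\mathcal E'(\Gamma)$ are asymptotically orthogonal. So (11) and Lemmas 2(b) and 3(a) imply $\|\Pi_Y\chi\|=o(\alpha)$. Since $\|\chi\|^2\sim\alpha^2/2$ and $\|v\|=O(1)$, we conclude that $\alpha=O(1)$.

Using Lemma 3(b) and $v\perp X$, we now have
$$\langle D\mu,\mathbf c\rangle=\langle w_\Gamma,v\rangle=\langle\mathbf g,v\rangle+O(s)=\langle\mathbf g,\chi\rangle-\langle\Pi_Y\mathbf g,\chi\rangle+O(s).$$
The first term on the right is $O(s)$ by (11) and Lemma 3(a). For the second, $\mathbf g\perp X$ implies $\Pi_Y\mathbf g=x-\Pi_Xx$ for some $x\in\mathcal E'(\Gamma)$. Lemma 3(b) gives $\|x\|=O(s^{1/2})$ and then $\|\Pi_Xx\|=O(s)$, while Lemma 2(b) gives $|x|_1=O(s)$. So the second term is also $O(s)$, and the lemma follows from (10). ∎
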